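# Linear-quadratic control in polynomial time with pointwise control constraints of fixed Jordan rank or fixed semialgebraic format

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time multi-criteria linear regulator, with constant coefficients and coercive criteria, when the control must lie at every instant in a closed convex set $U$. The set $U$ is either the cone of squares or the unit order interval of a JB-algebra of finite rank and any dimension, or an arbitrary convex semialgebraic set. We prove that the optimal control is uniformly $\varepsilon$-close to a piecewise polynomial whose size is polynomial in $\log(1/\varepsilon)$. No constraint qualification, strict complementarity or hypothesis on the switching structure is needed. For finite-dimensional rational data, and for each fixed rank or fixed semialgebraic format, the problem is solved in time polynomial in the input length, $\log(1/\varepsilon)$ and a bound on the norms and conditioning of the data. The same conclusions hold for all ordinary differential equations with a Lipschitz semialgebraic right-hand side of fixed format.

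**Key words:** Optimal control, Jordan algebras, semialgebraic sets, nonsmooth differential equations, polynomial-time algorithms

## 1 Introduction

Faybusovich and Tsuchiya [12] showed that primal-dual interior-point algorithms keep their complexity estimates in JB-algebras of finite rank, whatever the dimension. Their application, which continues [11], is the multi-criteria linear regulator. Each integral criterion contributes one spin-factor, and the number of iterations is proportional to $\log(1/\varepsilon)$.

Limits on actuators are of a different nature. They are imposed at every instant, and the corresponding cone of functions has infinite rank. We show that the total cost of solving the problem nevertheless remains polynomial in $\log(1/\varepsilon)$.

Let $X,V$ be real Hilbert spaces, and let $A,B,W_1,\dots,W_m$ be bounded linear operators. Consider the problem

$$\max_{1\le i\le m}\mathcal J_i(u)\to\min,\qquad \mathcal J_i(u)=\int_0^1\|W_i(x(t),u(t))\|^2dt,\tag{1}$$

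$$\dot x=Ax+Bu,\quad x(0)=x_0\in X,\qquad u(t)\in U\subset V\ \text{ a.e.}\tag{2}$$

Constant terms can be included by adding a constant state. We assume that an integer $\kappa\ge2$ bounds $\operatorname{dist}(0,U)$ and the norms of $A,B,W_i,x_0$ and $e^{tA}$, $0\le t\le1$. We also assume coercivity: when $x_0$ is replaced by $0$,

$$\mathcal J_i(u)\ge\kappa^{-2}\|u\|_{L^2}^2\quad\text{for all } u\in L^2([0,1],V).\tag{3}$$

Then there is a unique optimal control $u^*$.

A semialgebraic set has *format* at most $c$ if it lies in $\mathbf R^k$, $k\le c$, and is a Boolean combination of at most $c$ polynomial inequalities of degree at most $c$. The coefficients are unrestricted. The format of a map is that of its graph. We treat two cases.

a) $V$ is a JB-algebra of rank $n$ with unit $e$. The set $U$ is the closed cone of squares $\bar\Omega$ or the interval $[0,e]=\bar\Omega\cap(e-\bar\Omega)$.

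b) $V=\mathbf R^n$, and $U$ is a closed convex semialgebraic set of format at most $c$.

Case a) includes products of second-order cones of any dimension. Case b) includes all closed projections of affine slices of finite-dimensional symmetric cones, however degenerate.

Throughout, $0<\varepsilon\le1/4$, logarithms are binary, and constants in $O(\cdot)$ are absolute. The letter $C$ denotes constants depending only on the rank or the format.

**Theorem 1.1** *In cases a) and b), under the assumptions above, $u^*$ is uniformly within $\varepsilon$ of a piecewise polynomial of degree at most $C\log(\kappa/\varepsilon)$ with at most*

$$C\kappa^{O(n^2)}(\log(1/\varepsilon))^{O(n)}\tag{4}$$

*pieces. The space $X$, and in case a) the space $V$, may be infinite-dimensional.*

**Theorem 1.2** *Fix $n$ in case a), or $c$ in case b). Let the data be finite-dimensional and rational, and satisfy the assumptions above with a given $\kappa$. Then the optimal value, and a piecewise polynomial approximation of $u^*$ in $L^2$, can be computed to accuracy $\varepsilon$ in time polynomial in the input length, $\kappa$ and $\log(1/\varepsilon)$.*

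Time is measured in bit operations. The number of criteria, the state dimension and, in case a), the control dimension are part of the input. A Jordan algebra is given by its structure constants and trace in some basis. Projecting the output pointwise onto $U$ gives a feasible control that is at least as close to $u^*$.

Both theorems come from a result on nonsmooth differential equations, which also gives the following.

**Theorem 1.3** *Let $F:\mathbf R^n\to\mathbf R^n$ be $\kappa$-Lipschitz and semialgebraic of format at most $c$, and let $\|F(0)\|,\|y_0\|\le\kappa$. On $[0,1]$, the solution of $\dot y=F(y)$, $y(0)=y_0$, is uniformly within $\varepsilon$ of a piecewise polynomial of degree at most $C(\kappa+\log(1/\varepsilon))$ whose number of pieces is bounded by (4). For fixed $c$ and rational data, a uniform $\varepsilon$-approximation can be computed in time polynomial in the input length, $\kappa$ and $\log(1/\varepsilon)$.*

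Analytic initial value problems are solvable in polynomial time (see e.g. [3]). On the other hand, Kawamura [15] constructed a Lipschitz, polynomial-time computable right-hand side whose solution is PSPACE-complete. Theorem 1.3 puts every Lipschitz semialgebraic field defined over the rationals on the tractable side.

For control-constrained problems, discretizations of fixed order [9] give cost bounds that are powers of $1/\varepsilon$. Exponential rates for $hp$ collocation [14] require a solution that is smooth on the mesh intervals. Finiteness results for the number of switchings are known for polyhedral constraints and for piecewise linear or piecewise analytic fields [4, 5, 19]. These use pieces that extend analytically across their boundaries. Already the projection onto a second-order cone has no such extension at the vertex.

The difficulty is feedback. A semialgebraic map sends a polynomial curve to a curve with a short piecewise polynomial approximation [20]. But each Picard iteration may multiply the number of pieces, and the number of iterations grows with the accuracy. We replace this iteration by an induction over the singular strata of the nonlinearity, whose length does not depend on $\varepsilon$. A Rolle-type estimate controls how the trajectory approaches each stratum.

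Section 2 defines the required stratifications and Section 3 constructs them. Section 4 carries out the induction, and Section 5 gives the algorithms.

## 2 Resolutions of Lipschitz maps

We first recall the facts that we need. A JB-algebra of finite rank $n$ is a direct sum of spin-factors and finite-dimensional Euclidean Jordan algebras [12]. It is a Hilbert space for $\langle z,w\rangle=\operatorname{tr}(z\circ w)$. Any finite subset lies in a finite-dimensional subalgebra of the same rank, so the following facts from [1, 10] apply.

- Every $z$ has a spectral decomposition $\sum_{i=1}^n\lambda_ie_i$, with $\|z\|^2=\sum\lambda_i^2$. The ordered vector of eigenvalues is a 1-Lipschitz function of $z$.
- The quadratic representation $P(z)$ acts on the mutually orthogonal Peirce spaces $V_{ij}$ as multiplication by $\lambda_i\lambda_j$.
- The determinant is a polynomial of degree $n$, and $\det(z)z^{-1}$ is a polynomial map of degree $n-1$.
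- The metric projection onto $\bar\Omega$ is $z_+=\sum\max(\lambda_i,0)e_i$. The projection onto $[0,e]$ is $z_+-(z-e)_+$.
- In the complexification, $\|z\circ w\|\le2\|z\|\|w\|$.

Semialgebraic sets of format at most $c$ form finitely many semialgebraic families. Hence first-order definitions and cell decompositions take bounded formats to bounded formats. We also use the following theorem of Kurdyka and Parusiński [17].

**Theorem 2.1** *A semialgebraic family of subsets of $\mathbf R^k$ can be partitioned into finitely many semialgebraic families with the following property. Any two points of a fibre are joined in that fibre by a semialgebraic arc of length at most $M(k)$ times their distance.*

A function $f(t)$ is *algebraic of degree at most $d$* if $P(t,f(t))=0$ for a nonzero polynomial $P$ of degree at most $d$.

**Lemma 2.2** *Let $\xi_1,\dots,\xi_c$ be analytic functions of $t$, each satisfying a nonzero polynomial equation of degree at most $c$ in $\xi_i$ and $cN$ in $t$. A quotient of two polynomials of degree at most $cN^2$ in $t$ and $cN$ in $\xi$ is algebraic of degree at most $CN^2$, where $C=C(c)$.*

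*Proof.* On the compact Riemann surface of the field $\mathbf C(t,\xi)$, the function $t$ has at most $C$ poles and each $\xi_i$ has at most $CN$, counted with multiplicity. So the quotient has at most $CN^2$. Two meromorphic functions satisfy a polynomial relation whose bidegree is bounded by their numbers of poles. ■

The next definition describes a map that has an analytic model near each singular stratum. The function $\delta$ plays the role of the distance to a stratum, and $d_{j-1}$ that of the distance to all lower strata.

**Definition 2.3** *A resolution of $\sigma:V\to V$, of depth $r$ and size $K\ge2$, consists of families $\mathcal V_1,\dots,\mathcal V_r$, each of at most $K$ nonnegative $K$-Lipschitz functions on $V$. Put*

$$d_0=1,\qquad d_j=\min\big(d_{j-1},\min_{\delta\in\mathcal V_j}\delta\big).$$

*We require $d_r\equiv0$. For each $\delta\in\mathcal V_j$ we require a real-analytic map $G=(\Phi,\Pi)$ from $\mathcal O_\delta=\{K\delta<d_{j-1}\}$ to $V\times V'$, where $V'$ is a Hilbert space, with the following properties.*

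*(R1) On $\mathcal O_\delta$ we have $\|\Pi\|=\delta$ and $\|\sigma-\Phi\|\le K\delta$.*

*(R2) The Taylor series of $G$ at $z\in\mathcal O_\delta$ converges on the complex ball of radius $d_{j-1}(z)/K$ to a holomorphic map whose derivative has norm at most $K$.*

*(R3) Let $q$ be a polynomial curve of degree at most $N\ge1$. Each sublevel set of $\delta(q(t))$ has at most $KN$ components. If $q(J)\subset\mathcal O_\delta$ for an interval $J$, then every real linear combination of the functions*

$$t^k,\qquad\langle a,D^kG(q(t))[h,\dots,h]\rangle\qquad(0\le k\le N,\ h\in V,\ a\in V\times V')$$

*is algebraic on $J$ of degree at most $KN^2$.*

*The resolution is called tight if $\sigma$ is nonexpansive and, in addition:*

*(R4) On $\mathcal O_\delta$ we have $\|D\Phi\|\le1+K\delta/d_{j-1}$, and $\sigma-\Phi=\Theta\circ\Pi$ for a $K$-Lipschitz map $\Theta$.*

These properties persist when $K$ is increased.

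## 3 Some analytic properties of Jordan-algebraic and semialgebraic maps

We begin with Jordan algebras, where the strata are given by the rank.

**Proposition 3.1** *In a JB-algebra of rank $n$, the projections onto $\bar\Omega$ and $[0,e]$ have tight resolutions of depths $n+1$ and $2n+1$. Their sizes depend only on $n$.*

*Proof.* Let first $\sigma(z)=z_+$. Order the eigenvalues by decreasing absolute value. For $1\le j\le n+1$ put $\mathcal V_j=\{\delta_j\}$, where

$$\delta_j=\Big(\sum_{i\ge j}\lambda_i^2\Big)^{1/2},\qquad \Pi=\sum_{i\ge j}\lambda_ie_i,\qquad\Phi=\sum_{i<j}\max(\lambda_i,0)e_i .$$

Then $\sigma-\Phi=\Pi_+$. This gives (R1) and the second part of (R4).

Let $a\in\mathcal O_{\delta_j}$ and $\tau=d_{j-1}(a)/2$. If $K\ge8$, then $|\lambda_i|\le\tau/4$ for $i\ge j$ and $|\lambda_i|\ge\tau$ for $i<j$. For small real $h$, both $\Pi(a+h)$ and $\Phi(a+h)$ have the form

$$\frac1{2\pi i}\oint\zeta\,(\zeta e-a-h)^{-1}d\zeta.\tag{5}$$

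The contour is $|\zeta|=\tau/2$ for $\Pi$. For $\Phi$ it is the boundary of $\{\operatorname{Re}\zeta>\tau/2,\ |\zeta|<R\}$ with $R$ large. On either contour, $\zeta$ is at distance at least $|\zeta|/2\ge\tau/4$ from the spectrum of $a$.

Let $b$ be a square root of $(\zeta e-a)^{-1}$ in the complex span of the $e_i$. Then $\|P(b)\|\le2/|\zeta|$ and

$$(\zeta e-a-h)^{-1}=\sum_{k\ge0}P(b)\big(P(b)h\big)^k .$$

The series converges for complex $\|h\|<\tau/16$. The terms with $k\ge2$ sum to $O(\|h\|^2/|\zeta|^3)$, so they contribute $O(\|h\|^2/\tau)$ to (5). The term $k=1$ contributes an operator that is scalar on each Peirce space. The scalar is $0$, $1$ or $\lambda/(\lambda-\lambda')$, where $\lambda$ is an eigenvalue inside the contour and $\lambda'$ is outside. Its modulus is at most $4/3$.

Thus $\|G(a+h)-G(a)\|=O(\tau)$. Cauchy's estimates give $\|DG\|=O(1)$ and $\|D^2G\|=O(1/\tau)$ on $\|h\|<\tau/32$. This proves (R2).

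Let $K$ be large in terms of $n$, and let $s$ be slightly larger than $\delta_j(a)$. The point $a-se$ lies in the last ball, and all its small eigenvalues are negative. Hence $\Phi=\sigma$ near this point, and $\|D\Phi(a-se)\|\le1$. The bound on $D^2G$ now gives the first part of (R4).

The condition $\delta_j\le\text{const}$ is a semialgebraic condition of bounded format on the coefficients of the characteristic polynomial. This gives the first part of (R3).

For the second part, consider a scalar component of the $k$-th Taylor term of (5) at $a=q(t)$, $k\le N$. It is a sum of residues of

$$S(\zeta,t)/\det(\zeta e-q(t))^{k+1},$$

where $S$ has degree at most $CN$ in $\zeta$ and $CN^2$ in $t$. Pass to a subinterval on which the eigenvalues are analytic with constant multiplicities. There the residues have a common denominator, namely a power, at most $CN$, of the product of the nonzero differences of eigenvalues. Lemma 2.2 applies to their linear combinations, with the eigenvalues as the $\xi_i$. The resulting equation holds on all of $J$ by analyticity.

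For $[0,e]$, write $\sigma(z)=E\big((\Lambda z)_+\big)$, where $\Lambda z=(z,z-e)\in V\oplus V$ and $E(w_1,w_2)=w_1-w_2$. Use $\delta_j\circ\Lambda$, $E\Phi\circ\Lambda$ and $\Pi\circ\Lambda$. All properties are inherited except the bound on $D\Phi$. That bound follows as above, because $\Lambda(a-se)=\Lambda a-s(e,e)$ and $\sigma$ is nonexpansive. ■

For semialgebraic maps we need two lemmas. The first is a standard consequence of Theorem 2.1.

**Lemma 3.2** *A semialgebraic set in $\mathbf R^k$ with empty interior and format at most $c$ is covered by at most $C$ graphs $\psi(\mathbf R^{k-1})$. Here $\psi$ is $C$-Lipschitz, has format at most $C$, and is a right inverse of a map deleting one coordinate.*

*Proof.* Split the set into semialgebraic $C^1$ manifolds so that, on each, some coordinate vector is at distance at least $k^{-1/2}$ from all tangent spaces. A cylindrical decomposition in that direction writes the manifold as a finite union of graphs of $C^1$ functions $g$ over $C^1$ cells, with $\|Dg\|\le\sqrt k$.

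Partition the cells by Theorem 2.1. On each part $g$ is $C$-Lipschitz, and $\inf_{x'}(g(x')+C\|x-x'\|)$ extends it to $\mathbf R^{k-1}$. Every step can be carried out in families. ■

The second lemma is a holomorphic counterpart of the derivative estimates in [18]. We use Schottky's theorem: if a holomorphic function on a disc omits $0$ and $1$, then it is bounded on the disc of half the radius in terms of a bound at the centre. Omitted values are used for a similar purpose in [2].

**Lemma 3.3** *Let $f:\mathbf R^k\to\mathbf R$ be $c$-Lipschitz and semialgebraic of format at most $c$. There are nonzero polynomials $P(x,v)$ and $Q(x)$ of degree at most $C$, with $P(x,f(x))\equiv0$, such that the following holds. If $Q$ has no zero in the real ball of radius $\rho$ about $x$, then:*

*i) neither $\partial_vP(x,f(x))$ nor the leading coefficient of $P$ in $v$ vanishes at $x$;*

*ii) $f$ extends holomorphically to the complex ball of radius $\rho/C$ about $x$, with gradient bounded by $C$.*

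*Proof.* The graph of $f$ has empty interior, so it lies in the zero set of a squarefree polynomial $P$ of bounded degree. Let $Q_1$ be the product of the leading coefficient and the discriminant of $P$ in $v$. Off the zeros of $Q_1$, the function $f$ is a continuous simple root, hence analytic.

Each $\partial_if$ likewise satisfies a nonzero equation $P_i(x,\partial_if)=0$ of bounded degree. Choose distinct positive integers $a_i,b_i\le C$ for which $P_i(\cdot,a_i)$ and $P_i(\cdot,b_i)$ are nonzero polynomials. Let $Q_0$ be the product of all these polynomials and $Q_1$.

On a complex ball with real centre and no zeros of $Q_0$, the function $f$ extends holomorphically and $\partial_if$ omits $a_i,b_i$. Schottky's theorem, applied on complex lines, bounds the gradient on the ball of half the radius.

It remains to exclude complex zeros of $Q_0$. Let $Q$ be the product of all nonzero partial derivatives $g$ of $Q_0$, of all orders including zero. We claim that each $g$ satisfies $|g|\le C|g(x)|$ on the complex ball of radius $\rho$.

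This is clear for constants. Suppose it holds for the first derivatives of $g$. By Cauchy's estimates, $\nabla g$ stays within $\|\nabla g(x)\|/2$ of $\nabla g(x)$ on a ball of radius $\rho/C$. Since $g$ has no real zero there, moving along $\pm\nabla g(x)$ shows that $\rho\|\nabla g(x)\|\le C|g(x)|$. This proves the claim for $g$.

The claim for $Q_0$ and Cauchy's estimates show that $Q_0$ has no zero in a complex ball of radius $\rho/C$. ■

**Theorem 3.4** *An $L$-Lipschitz semialgebraic map $\sigma:\mathbf R^n\to\mathbf R^n$ of format at most $c$, with $L\ge1$, has a resolution of depth $n+1$ and size $CL$.*

*Proof.* Dividing by $L$, we may assume $L=1$. We build a tree of pairs $(p,\varphi)$. Here $p:\mathbf R^n\to\mathbf R^k$ is a coordinate projection and $\varphi$ is a Lipschitz semialgebraic right inverse of $p$. The root is $(\mathrm{id},\mathrm{id})$.

At a node with $k\ge1$, apply Lemma 3.3 to all components of $(\varphi,\sigma\circ\varphi)$, and let $Q$ be the product of the resulting polynomials $Q$. Cover $\{Q=0\}$ by the graphs $\psi$ of Lemma 3.2, with projections $p'$. The children of the node are the pairs $(p'p,\varphi\circ\psi)$. The number of nodes, their formats and their Lipschitz constants are at most $C$.

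To a node we attach

$$\Pi(z)=z-\varphi(pz),\qquad\Phi(z)=\sigma(\varphi(pz)),\qquad\delta=\|\Pi\|\in\mathcal V_{k+1}.$$

At the root $\delta\equiv0$, so $d_{n+1}\equiv0$. Property (R1) and the first part of (R3) are immediate. For $k=0$ the map $G$ is affine and nothing else needs proof.

Let $k\ge1$. The function $\delta'$ attached to a child satisfies

$$\delta'(z)\le\delta(z)+C\|pz-\psi(p'pz)\|\le\delta(z)+C\operatorname{dist}\big(pz,\psi(\mathbf R^{k-1})\big).$$

Therefore $\operatorname{dist}(pz,\{Q=0\})\ge d_k(z)/C$ on $\mathcal O_\delta$, and Lemma 3.3 ii) gives (R2).

Let $f$ be a component of $(\varphi,\sigma\circ\varphi)$. By Lemma 3.3 i) and implicit differentiation, each derivative of $f$ of order at most $N$ is a polynomial in $(x,f)$ of degree at most $CN$, divided by $(\partial_vP)^{2N}$. Substitute $x=pq(t)$ and apply Lemma 2.2. This gives the second part of (R3). ■

## 4 Piecewise polynomial approximation of trajectories

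For a compact interval $J$, let $\mathbb D(J)$ be the open complex disc of radius $2|J|$ about its midpoint. A holomorphic function bounded by $M$ on $\mathbb D(J)$ is within $O(M4^{-N})$, on $J$, of its Taylor polynomial of degree $N$.

Our first lemma is a version, for spaces of functions, of Yomdin's subdivision [20].

**Lemma 4.1** *Let $\mathcal F$ be a vector space of real-analytic functions on a compact interval $J\subset[0,1]$, all algebraic of degree at most $d$. There are at most $d+1$ points $t_i\in J$ and functions $f_i\in\mathcal F$ such that $f=\sum f(t_i)f_i$ for all $f\in\mathcal F$. Moreover, $J$ splits into $O(d^3\log(1/\varepsilon))$ intervals $J'$ with the following property. Either $|J'|\le\varepsilon$, or all $f_i$ extend holomorphically to $\mathbb D(J')$ and are $O(1)$ there.*

*Proof.* Each $f\in\mathcal F$ satisfies an irreducible equation $P(t,f)=0$. If $f\ne0$, its zeros are zeros of the nonzero polynomial $P(t,0)$. Hence $\dim\mathcal F\le d+1$. Choose the $t_i$ to maximize the absolute value of the interpolation determinant. The corresponding Lagrange basis satisfies $|f_i|\le1$ on $J$.

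For the equation $P$ of each $f_i$, mark the complex zeros of the leading coefficient, the discriminant, $P(t,2)$ and $P(t,3)$. There are $O(d^3)$ marked points. Bisect until $|J'|\le\varepsilon$ or the disc of radius $4|J'|$ about the midpoint contains no marked point. Each point obstructs $O(1)$ intervals in each generation. On an unobstructed disc, $f_i$ extends holomorphically and omits $2$ and $3$. Schottky's theorem completes the proof. ■

**Lemma 4.2** *Let $f$ be holomorphic on $\mathbb D(J)$ with values in a Banach space. Suppose $\|f\|\le a$ on $J$ and $\|f\|\le2^Ma$ on $\mathbb D(J)$. Then*

$$\|f(t)\|\le a\,2^{O(M\sqrt{\operatorname{dist}(t,J)/|J|})}.$$

*Proof.* Take $J=[-1,1]$. By the maximum principle, the subharmonic function $\log(\|f\|/a)$ is at most $M\log|t+\sqrt{t^2-1}|$, where the branch of modulus at least one is taken. ■

The next lemma is the key estimate. In the application, $w_s(t)$ is the displacement from a stratum at time $t$, as predicted at time $s$ by an analytic model. The prediction changes slowly when the present displacement is small. The angle argument is that of the vector Rolle theorem of Khovanskii and Yakovenko [16]. We apply it to jets listed in reverse order, which absorbs the changes of the prediction.

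**Lemma 4.3** *Let $w_s(t)$, for $s\in I$ and $t\in\mathbb D(I)$, take values in a complex Hilbert space, be $C^1$, and be holomorphic in $t$. Suppose that*

$$\|w_s(t)\|\le1,\qquad|I|\,\|\partial_sw_s(t)\|\le\max(\varepsilon,\|w_s(s)\|).$$

*Then*

$$\int_I\frac{\|\frac d{ds}(w_s(s))\|}{\max(\varepsilon,\|w_s(s)\|)}\,ds=O(\log^3(1/\varepsilon)).\tag{6}$$

*Proof.* Rescale to $I=[0,1]$ and put $k=\lceil\log(1/\varepsilon)\rceil+1$. For $0\le j\le k$ let

$$a_j(s)=k^{-j}\,\partial_t^jw_s(t)\big|_{t=s}.$$

Cauchy's estimates give $\|a_k\|\le k!/k^k\le2^{1-k}\le\varepsilon$. They also give $a_j'=ka_{j+1}+b_j$ for $j<k$, with $\|b_j\|\le\max(\varepsilon,\|a_0\|)$. Consider the following vectors, padded with zeros to a common length:

$$X_j=(\varepsilon;\,a_j,a_{j-1},\dots,a_0,0,\dots,0).$$

Their norms increase with $j$, and $\|X_k\|\le\sqrt2\|X_{k-1}\|$. For $j<k$,

$$X_j'-kX_{j+1}=(-k\varepsilon;\,b_j,\dots,b_0,-ka_0,0,\dots,0),$$

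and this vector has norm at most $2k\|X_j\|$.

Put $\xi_j=X_j/\|X_j\|$, $\omega_j=k\|X_{j+1}\|/\|X_j\|$ and $\ell_j=\int\|\xi_j'\|$. Let $\theta_j\in[0,\pi]$ be the angle between $\xi_j$ and $\xi_{j+1}$ for the real part of the scalar product. Then

$$\|\xi_j'-\omega_j(\xi_{j+1}-\cos\theta_j\,\xi_j)\|\le2k,\qquad\big|(\ln\|X_j\|)'-\omega_j\cos\theta_j\big|\le2k.\tag{7}$$

In particular $\ell_{k-1}\le4k$. The angle $\theta_j$ is Lipschitz, and differentiating $\cos\theta_j$ gives, almost everywhere,

$$\theta_j'\le-\omega_j\sin\theta_j+2k+\|\xi_{j+1}'\|.$$

On the set where $\theta_j\in\{0,\pi\}$ this holds because $\theta_j'=0$ almost everywhere there. Hence, for $j\le k-2$,

$$\int\omega_j\sin\theta_j\le\pi+2k+\ell_{j+1},\qquad\ell_j\le\pi+4k+\ell_{j+1}.$$

So $\ell_0$, $\ell_1$ and $\int\omega_0\sin\theta_0$ are $O(k^2)$.

The function $g=\ln(\|X_0\|/\varepsilon)$ takes values in $[0,k]$. By (7) and integration by parts,

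$$\int\omega_0\cos^2\theta_0\le2k+\int g'\cos\theta_0\le4k+k(\ell_0+\ell_1).$$

Since $\sin\theta_0+\cos^2\theta_0\ge1$, we get $\int\omega_0=O(k^3)$. Finally $\|a_0'\|\le(\omega_0+2k)\|X_0\|$, which proves (6). ■

We now consider a $C^1$ curve $y$ in a Hilbert space and curves $z,u$ in $V$ such that, on $[0,1]$,

$$\dot y=\mathcal Ay+\mathcal Bu,\qquad z=\mathcal Cy+\mathcal Du,\qquad u=\sigma(z).\tag{8}$$

**Theorem 4.4** *Let $\sigma$ be $K$-Lipschitz with a resolution of depth $r$ and size $K$. Let $\mathcal A,\mathcal B,\mathcal C,y(t),z(t),u(t)$ have norms at most $K$. Suppose that either $\mathcal D=0$, or the resolution is tight and $\|\mathcal D\|\le1-1/K$. Then $(y,u)$ is uniformly within $\varepsilon$ of a piecewise polynomial of degree $O(r\log K+\log(1/\varepsilon))$ with at most $K^{O(r^2)}(\log(1/\varepsilon))^{O(r)}$ pieces.*

*Proof.* Write $a\lesssim b$ for $a\le K^{O(1)}b$. Let $H$ be a sufficiently large absolute power of $K$. The implied constants will not depend on this power. Put

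$$\eta_j=H^{-2(r+1-j)},\qquad N=\lceil\log(1/(\varepsilon\eta_0))\rceil .$$

Under either hypothesis on $\mathcal D$, all $z_1,z_2\in V$ satisfy

$$\|z_1-z_2\|\le K\|(z_1-\mathcal D\sigma(z_1))-(z_2-\mathcal D\sigma(z_2))\|.\tag{9}$$

Hence $y,z,u$ have Lipschitz constants $\lesssim1$.

Call an interval *finished* if $(y,u)$ is within $H\varepsilon$ of a polynomial of degree at most $N$ on it. Intervals of length at most $\varepsilon$ are finished. Call an interval $J$ *$j$-good* for a function $g$ on $V$ if there is a polynomial curve $q$ of degree at most $N$ such that

$$\min_Jg(z(t))\ge\varepsilon H^{-2j},\qquad\max_J\|z-q\|\le\eta_j\min_Jg(z(t)).$$

Both properties pass to subintervals.

For $j=0,\dots,r$ we construct a partition into intervals that are finished or $j$-good for $d_j$. Each stage multiplies the number of intervals by at most $K^{O(r)}N^{O(1)}$. Since $d_r\equiv0$, all intervals of the last partition are finished. Replacing $\varepsilon$ by $\varepsilon/H$ then proves the theorem.

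For $j=0$ use constant curves $q$ on $\lesssim1/\eta_0$ equal intervals, of length at most $1/H$.

Now let $J$ be $(j-1)$-good for $d_{j-1}$, with curve $q$. It suffices to split $J$, for each $\delta\in\mathcal V_j$ separately, into intervals that are finished or $j$-good for $\delta$. Indeed, on an unfinished interval of the common refinement we can use the polynomial belonging to whichever of $d_{j-1}$ and the functions $\delta$ has the smallest minimum.

*Step 1: separating the times near the stratum.* Put

$$\rho=\min_Jd_{j-1}(z(t)),\qquad\mu=\rho/H.$$

Then $2^{-N}\le\mu\le1/H$, and $\|z-q\|\le\mu/H$ on $J$. By (R3), $J$ splits into $O(KN)$ intervals on each of which either $\delta(q)\ge\mu$ or $\delta(q)\le\mu$.

In the first case $\delta(z)\ge\mu/2\ge\rho/H^2$, so the interval is $j$-good for $\delta$ with the same $q$. From now on $J$ denotes an interval of the second kind.

*Step 2: a holomorphic model.* Let $\mathbb B$ be the complex ball $\|h\|<\sqrt H\mu=\rho/\sqrt H$. For $t\in J$, the real points of $q(t)+\mathbb B$ lie in $\mathcal O_\delta$. Let $\tilde G(t,h)=(\tilde\Phi,\tilde\Pi)$ be the Taylor polynomial of degree $N$ of $h\mapsto G(q(t)+h)$. By (R2), on $J\times\mathbb B$,

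$$\|D_h\tilde G(t,h)-DG(q(t))\|\lesssim H^{-1/2},\qquad\|\tilde G(t,h)-G(q(t)+h)\|\lesssim2^{-N},\tag{10}$$

where the second estimate is for real $h$.

Apply Lemma 4.1 to the space of functions in (R3). Then $\tilde G(t,h)=\sum f_i(t)\tilde G(t_i,h)$. The short intervals of that lemma are finished. For any other interval $J'$, this formula extends $\tilde G$ holomorphically to $\mathbb D(J')\times\mathbb B$.

Let $\hat y$ solve $\hat y'=\mathcal A\hat y+\mathcal B\tilde\Phi(t,0)$ and agree with $y$ at the midpoint of $J'$. Put

$$E(t)=q(t)-\mathcal C\hat y(t)-\mathcal D\tilde\Phi(t,0).$$

On $J'$, (R1) gives $\|u-\tilde\Phi(t,0)\|\lesssim\mu$. Hence $\|y-\hat y\|+\|E\|\lesssim\mu$ there. Over $\mathbb D(J')$, the maps $q,\hat y,E,\tilde G,D_h\tilde G$ are bounded by $2^{O(N)}$.

Split $J'$ into $\lceil HN\rceil^2$ equal intervals $I$. By Lemma 4.2, the bounds valid on $J'$ hold on $\mathbb D(I)$ up to a factor $1+O(1/H)$. Using (10), and (R4) if $\mathcal D\ne0$, we obtain on $\mathbb D(I)\times\mathbb B$:

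$$\|E\|+\|\tilde\Pi(t,0)\|\lesssim\mu,\qquad\|\hat y\|+\|\tilde G\|+\|D_h\tilde G\|\lesssim1,\qquad\|\mathcal DD_h\tilde\Phi\|\le1-\frac1{2K}.\tag{11}$$

*Step 3: predictions.* Consider the model system

$$\xi'=\mathcal A\xi+\mathcal B\tilde\Phi(t,h),\qquad q(t)+h=\mathcal C\xi+\mathcal D\tilde\Phi(t,h).\tag{12}$$

Let $t\in\mathbb D(I)$ and $\|\xi-\hat y(t)\|<H^{1/4}\mu$. By (11) and the contraction principle, the second equation has a unique solution $h\in\mathbb B$. It is holomorphic in $(t,\xi)$, has Lipschitz constant $\lesssim1$ in $\xi$, and has norm $\lesssim\mu$ at $\xi=\hat y(t)$.

So (12) is a holomorphic differential equation with Lipschitz constant $\lesssim1$, which $\hat y$ satisfies with error $\lesssim\mu$. Recall that $|I|\le1/H$. For each $s\in I$, the solution $(y_s,h_s)$ with $y_s(s)=y(s)$ therefore exists on all of $\mathbb D(I)$. It is real on $I$, and $\|y_s-\hat y\|+\|h_s\|\lesssim\mu$. Put

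$$w_s(t)=\tilde\Pi(t,h_s(t)),$$

so that $\|w_s\|\lesssim\mu$. We claim that

$$\|z(s)-q(s)-h_s(s)\|+\|u(s)-\tilde\Phi(s,h_s(s))\|\lesssim\|w_s(s)\|+2^{-N},\tag{13}$$

$$\|w_s(s)\|\lesssim\delta(z(s))+2^{-N},\tag{14}$$

$$\|\partial_sy_s(t)\|+\|\partial_sw_s(t)\|\lesssim\|w_s(s)\|+2^{-N}\qquad(t\in\mathbb D(I)).\tag{15}$$

To prove (13), let $v=q(s)+h_s(s)$. By (R1) and (10), $\sigma(v)-\tilde\Phi(s,h_s(s))$ is bounded by the right side of (13). So is $v-\mathcal D\sigma(v)-\mathcal Cy(s)$. Now apply (9) and the Lipschitz property of $\sigma$.

Conversely, $h=z(s)-q(s)$ satisfies the second equation of (12) at $(s,y(s))$ with error $\lesssim\delta(z(s))+2^{-N}$. By the contraction property, its distance from $h_s(s)$ obeys the same bound. With (R1) and (10), this gives (14).

Finally, $\partial_sy_s(t)$ is the derivative of the model flow applied to the vector

$$\dot y(s)-y_s'(s)=\mathcal B\big(u(s)-\tilde\Phi(s,h_s(s))\big).$$

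So (15) follows from (13).

*Step 4: the new approximation.* By (15), Lemma 4.3 applies. Split $I$ into $O(N^3/\eta_0)$ intervals $I'$ of length at most $\eta_0|I|$, each contributing at most $\eta_0$ to (6). Fix $s\in I'$ and put $\nu=\max(\varepsilon,\|w_s(s)\|)$. For $t\in I'$ we have $\|w_t(t)-w_s(s)\|\le2\eta_0\nu$. Integrating (15) and using $y(t)=y_t(t)$, we obtain

$$\|y(t)-y_s(t)\|+\|w_s(t)-w_s(s)\|\lesssim\eta_0\nu.\tag{16}$$

Suppose $\nu=\varepsilon$. By (13) at time $t$ and (16), $(y,u)$ is within $\lesssim\varepsilon$ of $(y_s,\tilde\Phi(\cdot,h_s))$ on $I'$. This pair is holomorphic and bounded by $K^{O(1)}$ on $\mathbb D(I)$. Its Taylor polynomial shows that $I'$ is finished.

Suppose $\nu>\varepsilon$. Then $\|w_t(t)\|\ge\nu/2$, and (14) gives

$$\delta(z(t))\ge\nu/H\qquad(t\in I').\tag{17}$$

Put $b=z(s)-q(s)-h_s(s)$, so that $\|b\|\lesssim\nu\lesssim\mu$. Let $\zeta=q+h_s+b$. We claim that $\|z-\zeta\|\lesssim\eta_0\nu$ on $I'$.

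If $\mathcal D=0$, then $b=0$ and the claim follows from (16).

Otherwise, the function $\tilde G(t,h_s(t)+b)-\tilde G(t,h_s(t))$ is holomorphic with norm $\lesssim\nu$ on $\mathbb D(I)$. By Cauchy's estimates it varies by $\lesssim\eta_0\nu$ on $I'$. By (10) and (16), so does $\Pi(\zeta(t))$. By (R4), so does

$$\sigma(\zeta)-\tilde\Phi(t,h_s)=\big(\Phi(\zeta)-\tilde\Phi(t,h_s)\big)+\Theta(\Pi(\zeta)).$$

Now consider

$$\zeta-\mathcal D\sigma(\zeta)-\mathcal Cy_s=b-\mathcal D\big(\sigma(\zeta)-\tilde\Phi(t,h_s)\big).$$

This vanishes at $t=s$, so its norm is $\lesssim\eta_0\nu$ on $I'$. The claim follows from (9) and (16).

Replace $h_s$ in $\zeta$ by its Taylor polynomial of degree $N$. The error remains $\lesssim\eta_0\nu$, so it is at most $\eta_j\nu/H$. By (17), $I'$ is $j$-good for $\delta$.

The subdivisions in Steps 1, 2 and 4 multiply the number of intervals by at most $K^{O(r)}N^{O(1)}$, as required. ■

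## 5 The constrained regulator and the algorithms

We return to (1), (2). For $w$ in the standard simplex put $\mathcal J_w=\sum w_i\mathcal J_i$, and let $u_w$ minimize $\mathcal J_w$ subject to (2). By convex duality, the optimal value of (1) is $\max_w\mathcal J_w(u_w)$, and $u^*=u_w$ for a maximizing $w$. Write

$$\sum_iw_iW_i^*W_i=\begin{pmatrix}Q&S^*\\S&R\end{pmatrix}.$$

Then $\frac12\nabla\mathcal J_w(u)=Ru+Sx+B^*p$, where

$$-\dot p=A^*p+Qx+S^*u,\qquad p(1)=0.$$

The Hessian of $\frac12\mathcal J_w$ lies between $\kappa^{-2}I$ and $4\kappa^6I$. Testing (3) on controls with short support gives $R\ge\kappa^{-2}I$.

Let $\pi_U$ be the metric projection onto $U$, and put $\alpha=1/(4\kappa^6)$ and $\gamma=\alpha/\kappa^2$. Then $u_w$ is the fixed point of

$$Tu=\pi_U\big(u-\alpha(Ru+Sx+B^*p)\big),\tag{18}$$

which is a $(1-\gamma)$-contraction of $L^2$.

*Proof of Theorem 1.1.* We prove the assertion for every $u_w$. We have $\|u_w\|_{L^2}\le\|T0\|/\gamma\le\kappa^{O(1)}$. Hence $y=(x,p)$ is uniformly bounded by $\kappa^{O(1)}$. For fixed $y(t)$, formula (18) is also a $(1-\gamma)$-contraction in $u(t)$. So $u_w$ is continuous and uniformly bounded by $\kappa^{O(1)}$.

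In case a), let $z$ be the argument of $\pi_U$ in (18). Then (8) holds with $\sigma=\pi_U$ and $\mathcal D=I-\alpha R$, where $\|\mathcal D\|\le1-\gamma$. Apply Proposition 3.1 and Theorem 4.4.

In case b), take $z=Sx+B^*p$, $\mathcal D=0$ and

$$\sigma(z)=\arg\min_{v\in U}\ \tfrac12\langle Rv,v\rangle+\langle z,v\rangle .$$

This map is $\kappa^2$-Lipschitz, and its format is bounded in terms of $c$ alone. Apply Theorems 3.4 and 4.4. ■

The algorithm does not need to find the partition of Theorem 4.4. It iterates $T$ and compresses each iterate, as adaptive wavelet methods do [7]. Our compression is the penalized choice of a dyadic partition [8]. The point is that it increases the error only by a prescribed additive amount.

Let $\mathcal P(M,d,\ell)$ be the set of piecewise polynomials of degree at most $d$ on partitions of $[0,1]$ into at most $M$ dyadic intervals of length at least $2^{-\ell}$. In the rest of this section, the norm of a function is its $L^2$ norm.

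**Lemma 5.1** *Let $v$ be a rational piecewise polynomial, and let $0<\beta\le\rho$ be rational. Suppose that $\|v-g\|\le\rho$ for some unknown $g\in\mathcal P(M,d,\ell)$. In time polynomial in $M,d,\ell,\rho/\beta$ and the input length, one can compute*

$$v'\in\mathcal P\big(M(1+\rho^2/\beta^2),d,\ell\big)\quad\text{with}\quad\|v'-g\|\le\|v-g\|+\beta.$$

*Proof.* For a dyadic partition $\mathcal T$ of depth at most $\ell$, let $v_{\mathcal T}$ be the orthogonal projection of $v$ onto the piecewise polynomials of degree at most $d$ on $\mathcal T$. Put $\lambda=\beta^2/M$. Choose $\mathcal T$ minimizing $\|v-v_{\mathcal T}\|^2+\lambda|\mathcal T|$, and set $v'=v_{\mathcal T}$. Comparison with the partition of $g$ bounds $|\mathcal T|$.

The common refinement $\mathcal T'$ of these two partitions has at most $|\mathcal T|+M$ intervals. By minimality and Pythagoras' theorem, $\|v_{\mathcal T'}-v_{\mathcal T}\|^2\le\lambda M=\beta^2$. Also $\|v_{\mathcal T'}-g\|\le\|v-g\|$. This proves the error bound.

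The minimum is found by dynamic programming on the dyadic tree. An interval with local squared error at most $\lambda$ need not be split. In each generation, at most $M$ intervals are not contained in a piece of $g$, and at most $\rho^2/\lambda$ others have squared error above $\lambda$. So only polynomially many intervals are visited. ■

The following lemma is proved in the Appendix.

**Lemma 5.2** *Fix the rank or the format. Let $\sigma$ be $\pi_U$ or the map $F$ of Theorem 1.3, with rational data. Given a rational piecewise polynomial $q$, one can compute a piecewise polynomial within $\varepsilon$ of $\sigma\circ q$ in $L^2$, in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof of Theorem 1.2.* First fix a rational $w$. Take the approximation of $u_w$ from Theorem 1.1 with accuracy $\gamma\varepsilon/32$. Replace it by zero on the dyadic cells of length $2^{-\ell}$ that contain break points. Each remaining piece is a union of at most $2\ell$ dyadic intervals. Since $u_w$ is bounded, we obtain

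$$g\in\mathcal P(M,d,\ell),\qquad\|g-u_w\|\le\gamma\varepsilon/16,$$

where $M,d,\ell$ are known quantities, polynomial in $\kappa$ and $\log(1/\varepsilon)$.

Start from $u_0=0$, and suppose that $\|u_k-u_w\|\le\rho$ with $\rho\ge\varepsilon$. One iteration has three steps.

1. Compute $v$ within $\gamma\rho/16$ of $Tu_k$. The functions $x,p$ are approximated by truncating the exponential series and integrating polynomials. The projection is handled by Lemma 5.2. Then $\|v-g\|\le(1-7\gamma/8)\rho$.
2. Apply Lemma 5.1 with $\beta=\gamma\rho/8$.
3. Round the coefficients, with error at most $\gamma\rho/16$, to obtain $u_{k+1}$.

We get $\|u_{k+1}-u_w\|\le(1-\gamma/2)\rho$. Every iterate lies in $\mathcal P(M(1+64/\gamma^2),d,\ell)$ and has coefficients of polynomial length. So $O(\gamma^{-1}\log(\kappa/\varepsilon))$ iterations compute $u_w$ to accuracy $\varepsilon$ in polynomial time.

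We can therefore evaluate $\phi(w)=\mathcal J_w(u_w)$ to any accuracy in polynomial time. This function is concave on the simplex. Its values and its Lipschitz constant for the $\ell_1$ norm are at most $\kappa^{O(1)}$.

Over a convex body with known inner and outer balls, weak optimization reduces in polynomial time to weak membership [13, Section 4.3]. Apply this to $\{(w,a):-1\le a\le\phi(w)\}$ in its affine hull. We obtain a rational $w$ in the simplex with $\phi(w)\ge\max\phi-\varepsilon^2/(4\kappa^2)$. By strong convexity,

$$\kappa^{-2}\|u^*-u_w\|^2\le\mathcal J_w(u^*)-\phi(w)\le\max\phi-\phi(w).$$

Thus $\|u^*-u_w\|\le\varepsilon/2$. It remains to compute $u_w$ and $\phi(w)$ to accuracy $\varepsilon/2$. ■

*Proof of Theorem 1.3.* Gronwall's inequality gives $\|y\|\le Y=2\kappa e^\kappa$. Passing to $y/Y$ preserves the format and the Lipschitz constant of the field. Theorems 3.4 and 4.4 then apply with $\mathcal A=\mathcal D=0$, $\mathcal B=\mathcal C=I$, $K=C\kappa$ and accuracy $\varepsilon/Y$. They approximate both $y$ and $\dot y$.

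For the algorithm, divide $[0,1]$ into $2\kappa$ equal steps. On a step starting at $t_0$, the derivative $\dot y$ is the fixed point of

$$u\mapsto F\Big(y(t_0)+\int_{t_0}^tu\Big),$$

which is a $\frac12$-contraction in $L^2$. The iteration in the preceding proof computes it, and integration gives a uniform approximation of $y$. Errors in the initial values grow by a factor of at most $e^\kappa$, so $O(\kappa)$ additional bits suffice. ■

## 6 Concluding Remarks

For integral constraints, the rank of the Jordan algebra bounds the number of interior-point iterations [12]. For pointwise constraints in a cone of squares, we have shown that it bounds the exponent in a polynomial running time, and the dimension again does not enter the exponent. For a convex semialgebraic control set, the number of controls plays the same role in (4).

The Lipschitz condition in Theorem 1.3 cannot be replaced by a Hölder condition with any exponent below one. On $\mathbf C=\mathbf R^2$ and for an integer $k\ge3$, the semialgebraic field

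$$F(z)=(k|z|^{-1/k}+i|z|^{-2/k})z$$

is locally Hölder with exponent $1-2/k$. It has the trajectory $t^ke^{-i/t}$, whose real part oscillates on the order of $\varepsilon^{-1/k}$ times with amplitude above $\varepsilon$. So this trajectory has no uniform piecewise polynomial approximation of polylogarithmic size.

Our exponents have not been optimized, and the running time is polynomial in $\kappa$ rather than in $\log\kappa$. We have not treated state constraints, time-varying coefficients, unbounded generators $A$, or general affine slices of infinite-dimensional second-order cones.

## Appendix: Proof of Lemma 5.2

It suffices to treat one polynomial piece $q$ and one coordinate $f(t)$ of $\sigma(q(t))$. The relation $v=f(t)$ is expressed by one of finitely many fixed first-order formulas in $v$ and a bounded list of parameters. These parameters are polynomials in $t$, computable in polynomial time.

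For semialgebraic data, the parameters are the coordinates of $q(t)$ and the coefficients describing $U$ or $F$.

For a Jordan algebra of rank $n$, they are $\operatorname{tr}(q^k)$ for $1\le k\le n$ and the chosen coordinate of $q^k$ for $0\le k<n$. Indeed, the traces determine the eigenvalues. Moreover $\pi_U(q)=\sum_{k<n}c_kq^k$ whenever $\sum c_k\lambda^k$ agrees, at the eigenvalues, with the scalar projection onto $[0,\infty)$ or $[0,1]$.

Eliminate the quantifiers from these fixed formulas once, and do the same for the relation $v\le f(t)$ [6]. We can then evaluate $f$ at rational points by bisection. We also obtain a nonzero squarefree $P(t,v)$, of degree at most $C$ in $v$, that vanishes on the graph of $f$.

Compute a rational bound $M\ge1$ for $|f|$, of polynomial length. Choose distinct $a,b\in\{M,2M,\dots,CM\}$ such that $P(t,a)$ and $P(t,b)$ are nonzero polynomials. Let $Q(t)$ be their product with the leading coefficient and the discriminant of $P$ in $v$.

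Bisect the interval. Stop at an interval $J$ with midpoint $t_0$ if $|J|$ is below a threshold, or if

$$\sum_{k\ge1}\frac{|Q^{(k)}(t_0)|}{k!}(4|J|)^k<|Q(t_0)|.$$

This test succeeds whenever all zeros of $Q$ are at distance at least $8|J|\deg Q$ from $t_0$. Hence it fails for only $O((\deg Q)^2)$ intervals in each generation. A threshold of polynomial bit length makes the total length of the remaining failed intervals at most $\varepsilon^2/(4M^2)$. On them we approximate $f$ by zero.

On every other interval, $Q$ has no zero within $4|J|$ of $t_0$. The continuous root $f$ extends holomorphically to that disc and omits $a,b$. By Schottky's theorem it is bounded by $CM$ on $\mathbb D(J)$.

By Hermite's formula, interpolation at $k$ equally spaced points of $J$ has error at most $CM(2/3)^k$. Errors in the sampled values are amplified by at most $2^{O(k)}$. Thus $k=O(\log(CM/\varepsilon))$ samples of polynomial precision suffice. ■

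## References

[1] M. Baes: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra and its Applications*, Vol. 422 (2007), pp. 664–700.

[2] G. Binyamini and D. Novikov: Complex cellular structures. *Annals of Mathematics*, Vol. 190 (2019), pp. 145–248.

[3] O. Bournez, D. Graça and A. Pouly: Solving analytic differential equations in polynomial time over unbounded domains. *Mathematical Foundations of Computer Science 2011*, Springer, pp. 170–181.

[4] P. Brunovský: Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. *Journal of Differential Equations*, Vol. 38 (1980), pp. 344–360.

[5] M. K. Camlibel, J.-S. Pang and J. Shen: Conewise linear systems: non-Zenoness and observability. *SIAM Journal on Control and Optimization*, Vol. 45 (2006), pp. 1769–1800.

[6] B. F. Caviness and J. R. Johnson (eds.): *Quantifier Elimination and Cylindrical Algebraic Decomposition*, Springer, Vienna, 1998.

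[7] A. Cohen, W. Dahmen and R. DeVore: Adaptive wavelet methods II: beyond the elliptic case. *Foundations of Computational Mathematics*, Vol. 2 (2002), pp. 203–245.

[8] D. L. Donoho: CART and best-ortho-basis: a connection. *Annals of Statistics*, Vol. 25 (1997), pp. 1870–1911.

[9] A. L. Dontchev, W. W. Hager and V. M. Veliov: Second-order Runge–Kutta approximations in control constrained optimal control. *SIAM Journal on Numerical Analysis*, Vol. 38 (2000), pp. 202–226.

[10] J. Faraut and A. Korányi: *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[11] L. Faybusovich and J. B. Moore: Infinite-dimensional quadratic optimization: interior-point methods and control applications. *Applied Mathematics and Optimization*, Vol. 36 (1997), pp. 43–66.

[12] L. Faybusovich and T. Tsuchiya: Primal-dual algorithms and infinite-dimensional Jordan algebras of finite rank. *Mathematical Programming*, Vol. 97 (2003), pp. 471–493.

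[13] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] W. W. Hager, H. Hou, S. Mohapatra and A. V. Rao: Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121.

[15] A. Kawamura: Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, Vol. 19 (2010), pp. 305–332.

[16] A. Khovanskii and S. Yakovenko: Generalized Rolle theorem in $\mathbf R^n$ and $\mathbf C$. *Journal of Dynamical and Control Systems*, Vol. 2 (1996), pp. 103–123.

[17] K. Kurdyka and A. Parusiński: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics*, Vol. 43 (2006), pp. 137–177.

[18] K. Kurdyka and W. Pawłucki: Subanalytic version of Whitney's extension theorem. *Studia Mathematica*, Vol. 124 (1997), pp. 269–280.

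[19] H. J. Sussmann: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations*, Vol. 43 (1982), pp. 399–418.

[20] Y. Yomdin: Analytic reparametrization of semi-algebraic sets. *Journal of Complexity*, Vol. 24 (2008), pp. 54–76.
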